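\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BT}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\Curv}{\mathcal C}
\newcommand{\Fill}{\operatorname{Fill}}

\begin{document}

\title{Optimal Rotation Bounds for Aggregation-Order Variation\\ in Density Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density obtained by fusing $n$ ordered inputs through pairwise $f$-divergence balancing depends on the aggregation tree. For nearby inputs with nondegenerate merges, Thapa computed the second-order coefficient of this dependence and bounded it by sums along rotation paths. We determine how far the bound can be improved in $L^1$, for smooth generators with $f'''(1)\ne0$ and arbitrary positive weights, when the number of states may grow with $n$. Our main construction prescribes the balancing shifts at all $\binom{n+1}{3}$ possible merges independently. It uses $O(n^2)$ states, which is the optimal order. It follows that the best inequality replaces rotation paths by fractional fillings with tetrahedra, and that this inequality is attained. For $n\ge12$, the largest possible ratio of the second-order diameter to the largest effect of one rotation is exactly $2n-8$. The path bound is always within a factor $O(\sqrt n)$ of the diameter, and no function of the norms of the rotation coefficients achieves a smaller order. At finite perturbation size, we find the exact number of trees, $n^3/24+O(n^2)$, that a fixed test set needs in order to certify tree independence for linearly independent inputs on finite spaces.
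\end{abstract}

\section{Introduction}\label{sec:intro}

A network whose sites hold posterior or predictive densities often combines them two at a time. In $f$-divergence balancing, each step returns the mixture of two densities at which their weighted divergences to the mixture are equal. This operation is not associative in general. The same inputs, listed in the same order, can therefore give different answers on different aggregation trees.

Thapa~\cite{thapa} analyzed this aggregation-order variation for inputs $p_r^\varepsilon=p+\varepsilon h_r+O(\varepsilon^2)$ near a reference density $p$. When square roots of the weights are carried additively and the merges are nondegenerate, a tree $T$ returns $p+\varepsilon H+\varepsilon^2B_T+o(\varepsilon^2)$, and only $B_T$ depends on the tree. A rotation $\rho$, which replaces $(AB)C$ by $A(BC)$ somewhere in the tree, changes $B_T$ by a coefficient $K_\rho$. The lower and upper bounds of~\cite[Theorems~12 and~14]{thapa} for the diameter $\Delta_2=\max_{T,T'}\|B_T-B_{T'}\|_1$ read
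\begin{equation}\label{eq:source}
\max_\rho\|K_\rho\|_1\ \le\ \Delta_2\ \le\ \mathcal R,
\qquad
\mathcal R=\max_{T,T'}\ \min_{\gamma:T\leadsto T'}\ \sum_{\rho\in\gamma}\|K_\rho\|_1,
\end{equation}
where $\gamma$ ranges over rotation paths. For three inputs, as in the witness of~\cite{thapa}, the three quantities coincide. We ask how much~\eqref{eq:source} loses for more inputs, and what can replace it.

One might expect much stronger inequalities, because all the coefficients are built from just $n$ functions. The mixing parameter at a merge is shifted by an amount proportional to a third moment divided by a second moment, and these moments are values of one cubic form and one quadratic form. However, ordered trees on $n$ leaves have $\binom{n+1}3$ possible merges, and this is also the dimension of the space of cubic forms on the $(n-1)$-dimensional space of contrasts. We show that the merge contrasts form an interpolation set for these forms. The shifts therefore satisfy no relations at all, and extremal questions about fusion become extremal questions about weighted triangles in a polygon.

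\paragraph{\textbf{We prove the following results.}}
Assume that $f$ is smooth in the sense of Section~\ref{sec:setting} and that $f'''(1)\ne0$, as holds for the Kullback--Leibler generator. The positive weights are arbitrary. The first three items concern the local model with nondegenerate merges.
\begin{itemize}
\item[--] Every array of merge shifts occurs together with every positive definite covariance matrix of the ratios $h_r/p$. Order $n^2$ states are sufficient and necessary for this (Theorem~\ref{thm:universal}).
\item[--] Given positive upper bounds on the norms $\|K_\rho\|_1$, the largest possible value of $\|B_T-B_{T'}\|_1$ is the value of an explicit linear program (Theorem~\ref{thm:fill}). For $n\ge12$, the best constant in $\Delta_2\le C\max_\rho\|K_\rho\|_1$ is $2n-8$ (Theorem~\ref{thm:constant}).
\item[--] One always has $\mathcal R=O(\sqrt n)\,\Delta_2$. Two input families can have identical rotation norms and diameters that differ by a factor of order $\sqrt n$ (Theorem~\ref{thm:approx}).
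\item[--] For the exact protocol and linearly independent positive inputs on finite spaces, a set of test trees certifies tree independence if and only if it uses every merge. The smallest such set has $n(n+1)(n+2)/24$ trees for even $n$ and $(n-1)(n+1)(n+3)/24$ for odd $n$ (Theorem~\ref{thm:certificate}).
\end{itemize}
The examples use finite state spaces that grow with $n$. The local statements compare coefficients at fixed $n$, and they impose no common bound on the ratios $h_r/p$.

\paragraph{\textbf{The sections are arranged as follows.}}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setting} fixes the model. Section~\ref{sec:universal} contains the main construction. Sections~\ref{sec:fill} and~\ref{sec:approx} apply it to the bounds~\eqref{eq:source}. Section~\ref{sec:exact} treats finite perturbations, and Section~\ref{sec:conclusion} lists what remains open. Appendices~A and~B verify two known combinatorial facts.

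\section{Related Work}\label{sec:related}

Thapa, Darijani, Beyerer, and Staab~\cite{tdbs} characterize order-invariant segment rules with additive weights and continuous weight-only coefficients. They also prove that square-root masses make divergence balancing independent of the tree to first order. Thapa~\cite{thapa} derives the second-order recursion, identifies the rotation coefficient as a coboundary, and proves~\eqref{eq:source}. We start from that recursion and solve its inverse problem: we find which shifts can arise from densities.

Sleator, Tarjan, and Thurston~\cite{stt} proved that two triangulations of a $v$-gon are at most $2v-10$ flips apart when $v\ge13$, and that this is sharp for large $v$. Pournin~\cite{pournin} proved sharpness for all $v\ge13$. The relaxation of flip paths to real combinations of tetrahedra, and its dual in terms of triangle weights, come from~\cite{stt} and from Mathieu and Thurston~\cite{mt}. Doyle, Ellison, and Wang~\cite{dew} found explicit triangle weights of value $2v-10$, which we use. What we add is that every system of triangle weights is realized by density fusion. This turns the relaxation into the exact answer to the statistical question.

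Our interpolation formula is an instance of the construction of Chung and Yao~\cite{cy} for intersections of hyperplanes in general position. The rotation paths in Section~\ref{sec:approx} use Kirkpatrick's method of deleting independent vertices of low degree~\cite{kirk}; see Galtier et al.~\cite{galtier} for simultaneous flips. The triangle-covering number in Section~\ref{sec:exact} is known in the form of a colouring problem; see Fabila-Monroy and Wood~\cite{fw} and the references there.

\section{Merges and Rotations}\label{sec:setting}

We first rewrite the expansion of~\cite{thapa} as a sum over the merges of a tree.

Throughout, $n\ge3$, and $f:(0,\infty)\to\R$ is convex and $C^3$ near $1$, with
\[
f(1)=f'(1)=0,\qquad f''(1)>0,\qquad \kappa=\frac{f'''(1)}{6f''(1)}\ne0 .
\]
We write $D_f(r\|q)=\int qf(r/q)\,d\mu$. The weights $w_1,\ldots,w_n>0$ are fixed but arbitrary. Leaf $r$ has mass $g_r=\sqrt{w_r}/\sum_s\sqrt{w_s}$, and we put $x_0=0$ and $x_r=g_1+\cdots+g_r$. Two densities $q_A,q_B$ with masses $G_A,G_B$ are fused into the density $q$ on the segment between them that satisfies
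\begin{equation}\label{eq:balance}
G_A^2D_f(q_A\|q)=G_B^2D_f(q_B\|q).
\end{equation}
The result carries mass $G_A+G_B$.

Let $\BT_n$ be the set of ordered binary trees with $n$ leaves. The block $(i,k]$ consists of the leaves $i+1,\ldots,k$. A \emph{merge} is a triple $m=(i,j,k)$ with $0\le i<j<k\le n$; it joins $(i,j]$ to $(j,k]$. Let $\M$ be the set of all merges. We identify a tree with its $n-1$ merges. Read as triangles, they triangulate the convex polygon with vertices $0,\ldots,n$, and this is the usual bijection between trees and triangulations. For $m=(i,j,k)$, set
\[
\theta_m=\frac{x_k-x_j}{x_k-x_i}
\quad\text{and}\quad
\lambda_m=\kappa\,(x_k-x_i)\,\theta_m(1-\theta_m)\ne0,
\]
and define the contrast vector $d_m\in\R^n$ by
\[
\langle d_m,u\rangle=\frac{\sum_{j<r\le k}g_ru_r}{x_k-x_j}-\frac{\sum_{i<r\le j}g_ru_r}{x_j-x_i}.
\]

A \emph{local family} consists of a positive density $p$ and densities $p_r^\varepsilon=p+\varepsilon h_r+\varepsilon^2B_r+o(\varepsilon^2)$. Here $h_r/p$ and $B_r/p$ are bounded, and the remainder divided by $p$ is uniformly $o(\varepsilon^2)$. Expectations are taken under $p$. Thus $u=(h_1/p,\ldots,h_n/p)$ is a centered random vector. Conversely, a centered random vector $u$ on a finite probability space defines the local family $p_r^\varepsilon=p(1+\varepsilon u_r)$. All our examples have this form. Put $X_m=\langle d_m,u\rangle$. The family is \emph{admissible} if $\E X_m^2>0$ for all $m\in\M$.

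For an admissible family, \cite[Theorems~5 and~6]{thapa} show that merge $m$ gives its right child the coefficient $\theta_m+\varepsilon\tau_m+o(\varepsilon)$. They also show that the second-order coefficient of the parent is the mass-weighted average of those of its children plus $\tau_mX_mp$. Substituting the balancing weights $(1-\theta_m)^2$ and $\theta_m^2$ in the formula given there yields the \emph{shift}
\begin{equation}\label{eq:tau}
\tau_m=\kappa\,\theta_m(1-\theta_m)\frac{\E X_m^3}{\E X_m^2}.
\end{equation}
Later averaging multiplies the term created at $m$ by $x_k-x_i$. Hence
\begin{equation}\label{eq:sum}
B_T=\sum_{r=1}^ng_rB_r+\sum_{m\in T}W_m,
\qquad
W_m=\lambda_m\frac{\E X_m^3}{\E X_m^2}\,X_m\,p .
\end{equation}
The $L^1$ diameter of the tree outputs is $\varepsilon^2\Delta_2+o(\varepsilon^2)$ by~\cite[Proposition~11]{thapa}.

We write $[m]$ for the basis vector of $\R^{\M}$ indexed by $m$, and $[T]=\sum_{m\in T}[m]$. Functions on $\M$, such as $W$, are extended linearly to $\R^\M$. A \emph{rotation} is a quadruple $\rho=(i,j,k,l)$ with $0\le i<j<k<l\le n$. It flips the diagonal of this quadrilateral, and so changes $[T]$ by $\pm\partial\rho$, where
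\[
\partial\rho=[j,k,l]-[i,k,l]+[i,j,l]-[i,j,k].
\]
Its coefficient at the root is $K_\rho=W(\partial\rho)$. The coefficient $\Curv_\rho$ of~\cite{thapa} is measured at the top of the rotated subtree, so $\|K_\rho\|_1=(x_l-x_i)\|\Curv_\rho\|_1$.

\section{Prescribed Shifts}\label{sec:universal}

We now invert~\eqref{eq:tau}. The first lemma chooses a cubic form, and the second realizes it as a third moment.

\begin{lemma}\label{lem:interp}
There are cubic forms $P_m$ on $\R^n$, $m\in\M$, such that $P_m(d_m)=1$ and $P_m(d_{m'})=0$ for $m'\ne m$.
\end{lemma}

\begin{proof}
For $r=0,\ldots,n$, define the linear form
\[
\ell_r(z)=\frac{z_{r+1}}{g_{r+1}}-\frac{z_r}{g_r},
\]
where the quotients with index $0$ or $n+1$ are read as zero. Let $m=(i,j,k)$ and $z=d_m$. The sequence $z_r/g_r$ is a negative constant on $(i,j]$, a positive constant on $(j,k]$, and zero elsewhere. Therefore $\ell_r(d_m)\ne0$ exactly when $r\in\{i,j,k\}$. It follows that the product $\ell_i\ell_j\ell_k$ is nonzero at $d_m$ and vanishes at every other $d_{m'}$. Divide it by its value at $d_m$.
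\end{proof}

\begin{lemma}\label{lem:moment}
For every cubic form $P$ on $\R^n$, there is a centered random vector $\xi$ on $4n(n+1)$ states such that
\[
\E\langle z,\xi\rangle^2=|z|^2\quad\text{and}\quad\E\langle z,\xi\rangle^3=P(z),\qquad z\in\R^n.
\]
If $P$ ranges over a bounded set of forms, the vectors $\xi$ can be chosen uniformly bounded.
\end{lemma}

\begin{proof}
Write $P(z)=\sum_rz_rQ_r(z)$ by grouping monomials, and diagonalize each quadratic form $Q_r$ in an orthonormal basis. Apply the identity $6ab^2=(a+b)^3+(a-b)^3-2a^3$ to every term, collect the multiples of each $z_r^3$, and absorb scalars by taking real cube roots. This gives
\[
P(z)=\sum_{s=1}^{S}\langle z,b_s\rangle^3,\qquad S=2n^2+n,
\]
with vectors $b_s$ bounded in terms of $n$ and the coefficients of $P$.

Let $t=\max\{S^{1/3},\sum_s|b_s|^2\}$. For each $s$, take a state of probability $1/(6t^3)$ with value $2tb_s$, and a state of probability $1/(3t^3)$ with value $-tb_s$. These states contribute zero to the mean, $P$ to the third moment, and $V=t^{-1}\sum_sb_sb_s^{\mathsf T}$ to the covariance. They leave probability $\pi\ge1/2$ unused.

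The trace of $V$ is at most one, so $I-V=\sum_{r=1}^nc_rc_r^{\mathsf T}$ with $|c_r|\le1$. Add $2n$ states of probability $\pi/(2n)$ each, with values $\pm\sqrt{n/\pi}\,c_r$. They contribute $I-V$ to the covariance and nothing to the odd moments. There are $2S+2n=4n(n+1)$ states in total, and their values are bounded as claimed.
\end{proof}

For the next theorem, let $\Sigma$ be any positive definite $n\times n$ matrix, and let $\tau^*\in\R^\M$ be arbitrary.

\begin{theorem}\label{thm:universal}
There is an admissible local family on $4n(n+1)$ states with $\E uu^{\mathsf T}=\Sigma$ and $\tau_m=\tau_m^*$ for every merge $m$. In contrast, the shift arrays of all admissible families on fewer than $n(n-1)/6$ states form a Lebesgue null subset of $\R^\M$.
\end{theorem}

\begin{proof}
Let
\[
P=\sum_{m\in\M}\frac{\tau_m^*\,\langle d_m,\Sigma d_m\rangle}{\kappa\,\theta_m(1-\theta_m)}\,P_m .
\]
Apply Lemma~\ref{lem:moment} to $z\mapsto P(\Sigma^{-1/2}z)$, and set $u=\Sigma^{1/2}\xi$. Then $\E X_m^2=\langle d_m,\Sigma d_m\rangle>0$ and $\E X_m^3=P(d_m)$. Lemma~\ref{lem:interp} and~\eqref{eq:tau} give $\tau_m=\tau^*_m$.

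On $D$ states, formula~\eqref{eq:tau} is a smooth function of $(p,h_1,\ldots,h_n)$ on an open subset of $\R^{D(n+1)}$. Its image is null when $D(n+1)<|\M|=(n+1)n(n-1)/6$.
\end{proof}

The theorem controls the scalar factor in each $W_m$. To control norms of sums, we next make all the $W_m$ nearly parallel. Let $y\in\R^\M$ and $\delta>0$ be arbitrary.

\begin{proposition}\label{prop:scalar}
There are an admissible local family on $8n(n+1)$ states and a contrast $\varphi$ with values $\pm1$ such that
\[
W_m=(y_m\varphi+\zeta_m)\,p,\qquad|\zeta_m|\le\delta,
\]
and $\zeta_m=0$ whenever $y_m=0$. Moreover, every $\sigma\in\R^\M$ satisfies
\begin{equation}\label{eq:norm}
\int\varphi\,W(\sigma)\,d\mu=y(\sigma)
\quad\text{and}\quad
\|W(\sigma)\|_1=\E\max\{|y(\sigma)|,|\zeta(\sigma)|\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $a_r=x_{r-1}+x_r$. Since $g_ra_r=x_r^2-x_{r-1}^2$, the weighted mean of $a$ over $(i,j]$ is $x_i+x_j$. Hence $\alpha_m=\langle d_m,a\rangle=x_k-x_i>0$ for $m=(i,j,k)$.

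For $0<\eta\le1$, Lemmas~\ref{lem:interp} and~\ref{lem:moment} give a centered vector $\xi$ with identity covariance and
\[
\E\langle d_m,\xi\rangle^3=\frac{y_m(\alpha_m^2+\eta^2|d_m|^2)}{\lambda_m\alpha_m},\qquad m\in\M.
\]
These values stay bounded as $\eta$ varies, so $\xi$ can be bounded independently of $\eta$. Let $\varphi$ be a uniform random sign independent of $\xi$, and set
\[
u=\eta^{-3/2}(\varphi a+\eta\xi).
\]
Second and third moments add for independent centered variables. Therefore
\[
\E X_m^2=\eta^{-3}(\alpha_m^2+\eta^2|d_m|^2)>0
\quad\text{and}\quad
\E X_m^3=\eta^{-3/2}\,\E\langle d_m,\xi\rangle^3 .
\]
Their quotient is $\E X_m^3/\E X_m^2=\eta^{3/2}y_m/(\lambda_m\alpha_m)$. Formula~\eqref{eq:sum} now gives the stated form of $W_m$, with
\[
\zeta_m=\eta\,y_m\langle d_m,\xi\rangle/\alpha_m .
\]
For small $\eta$, all these variables are bounded by $\delta$. They are independent of $\varphi$, which proves the first identity in~\eqref{eq:norm}. The second follows by averaging over $\varphi$, because $\frac12(|s+t|+|s-t|)=\max\{|s|,|t|\}$.
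\end{proof}

\begin{remark}
The proposition describes all possible second-order behavior of a reported summary. A function on $\BT_n$ has the form $T\mapsto\int\varphi B_T\,d\mu$, for some admissible family and some bounded $\varphi$, if and only if it has the form $T\mapsto\sum_{m\in T}y_m$. Necessity follows from~\eqref{eq:sum}, since a constant can be spread over the $n-1$ merges of each tree.
\end{remark}

\section{Optimal Rotation Bounds}\label{sec:fill}

We next find the strongest conclusion that can be drawn from upper bounds on the individual rotation coefficients. Let $c=(c_\rho)$ assign a positive number to each rotation.

\begin{definition}
The filling cost of two trees $T,T'\in\BT_n$ is
\[
\Fill_c(T,T')=\min\Bigl\{\sum_\rho c_\rho|\nu_\rho|\ \Bigm|\ \nu_\rho\in\R,\ \sum_\rho\nu_\rho\,\partial\rho=[T']-[T]\Bigr\}.
\]
\end{definition}

Each rotation path from $T$ to $T'$ supplies a feasible $\nu$. Thus the minimum exists and is at most the cost of the cheapest path.

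\begin{theorem}\label{thm:fill}
Let $T,T'\in\BT_n$. Every admissible local family with $\|K_\rho\|_1\le c_\rho$ for all $\rho$ satisfies
\[
\|B_{T'}-B_T\|_1\le\Fill_c(T,T').
\]
Equality holds for one such family on $8n(n+1)$ states, and a single $\pm1$ contrast detects the whole difference. Consequently, the largest value of $\Delta_2$ under these constraints is $\max_{T,T'}\Fill_c(T,T')$.
\end{theorem}

\begin{proof}
For a feasible $\nu$, formula~\eqref{eq:sum} gives $B_{T'}-B_T=\sum_\rho\nu_\rho K_\rho$. The triangle inequality proves the bound.

By linear programming duality, there is $y\in\R^\M$ with
\[
|y(\partial\rho)|\le c_\rho\ \text{ for all }\rho
\quad\text{and}\quad
y([T']-[T])=\Fill_c(T,T').
\]
Apply Proposition~\ref{prop:scalar} with $\delta=\frac14\min_\rho c_\rho$. Then $|\zeta(\partial\rho)|\le c_\rho$, so~\eqref{eq:norm} gives $\|K_\rho\|_1\le c_\rho$. It also gives $\int\varphi(B_{T'}-B_T)\,d\mu=\Fill_c(T,T')$, which forces equality.
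\end{proof}

\begin{remark}
The theorem strictly improves the path bound. For $c\equiv1$, the cost of the cheapest path is the flip distance. Wang~\cite{wang} constructs pairs for which the ratio of flip distance to the least number of tetrahedra in a filling tends to $3/2$, and every such filling is a feasible $\nu$. Moreover, $\Fill_c(T,T')$ is a linear program with $O(n^4)$ variables, whereas computing flip distance is NP-hard~\cite{dorfer}.
\end{remark}

To evaluate the worst case we use the following consequence of~\cite[Section~3]{dew}. Appendix~A gives the verification.

\begin{lemma}\label{lem:dew}
For $n\ge12$, there are $T,T'\in\BT_n$ and $y\in\R^\M$ such that $|y(\partial\rho)|\le1$ for all $\rho$ and $y([T']-[T])=2n-8$.
\end{lemma}

\begin{theorem}\label{thm:constant}
For $n\ge12$, every admissible local family satisfies
\[
\Delta_2\le(2n-8)\max_\rho\|K_\rho\|_1 .
\]
For every choice of weights, some admissible family on $8n(n+1)$ states has $\max_\rho\|K_\rho\|_1=1$ and $\Delta_2=2n-8$.
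\end{theorem}

\begin{proof}
The polygon has $n+1\ge13$ vertices, so any two trees are joined by at most $2(n+1)-10$ rotations~\cite{stt}. The inequality follows from~\eqref{eq:source}. For equality, apply Proposition~\ref{prop:scalar} to the array of Lemma~\ref{lem:dew}, with $\delta=1/4$. By~\eqref{eq:norm}, we have $\max_\rho\|K_\rho\|_1\le1$ and $\Delta_2\ge2n-8$. The inequality just proved makes both of these equalities.
\end{proof}

The diagnostic in~\cite[Corollary~13]{thapa} uses the coefficients $\Curv_\rho$ instead. With context modulus one, it bounds the second-order diameter of a tree set by its rotation diameter times $\max_\rho\|\Curv_\rho\|_1$. Rotations in small subtrees are damped by their mass, so one might hope for a factor sublinear in $n$. The next result excludes this for all weights.

\begin{proposition}\label{prop:local}
There is an admissible family with $\Delta_2>(n-3)\max_\rho\|\Curv_\rho\|_1$. For equal weights, two trees joined by $n-2$ rotations satisfy
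\[
\|B_{T'}-B_T\|_1=(n-2)\max_\rho\|\Curv_\rho\|_1>0
\]
in this family.
\end{proposition}

\begin{proof}
Let $y_{(i,j,k)}=x_i-2x_j+x_k$. If the three blocks of a rotation have masses $G_A,G_B,G_C$, direct substitution gives $y(\partial\rho)=G_A+G_C$. Apply Proposition~\ref{prop:scalar} with $\delta=\frac12\min_rg_r$. Then $\|K_\rho\|_1=G_A+G_C$, and
\[
\|\Curv_\rho\|_1=\frac{G_A+G_C}{G_A+G_B+G_C}\le1-\min_rg_r .
\]
The $n-2$ root rotations $(0,j-1,j,n)$, for $j=n-1,\ldots,2$, carry the left comb $T$ to the right comb $T'$. The first identity in~\eqref{eq:norm} and the triangle inequality give
\[
\|B_{T'}-B_T\|_1=\sum_{j=2}^{n-1}(1-g_j)>n-3 .
\]
For equal weights, every summand equals $\max_\rho\|\Curv_\rho\|_1=1-1/n$.
\end{proof}

\section{Diameter Estimation}\label{sec:approx}

The preceding section shows when the upper bound is attained. We now ask how much it can overestimate the diameter of a given family, and whether another use of the same norms could be more accurate.

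\begin{theorem}\label{thm:approx}
Every admissible local family satisfies
\[
\Delta_2\le\mathcal R\le560\sqrt{n+1}\;\Delta_2 .
\]
There are two admissible families on finite state spaces that have the same value of $\|K_\rho\|_1$ for every $\rho$, and whose diameters satisfy
\[
\Delta_2'\ge\tfrac12\sqrt{\lfloor n/2\rfloor}\;\Delta_2>0 .
\]
Hence every valid upper bound on the diameter that depends only on $f$, the weights, and the rotation norms overestimates it by at least this factor on some family.
\end{theorem}

\begin{proof}
The inequality $\Delta_2\le\mathcal R$ is part of~\eqref{eq:source}.

\emph{Disjoint flips.} Suppose that a triangulation admits $s$ flips whose quadrilaterals have disjoint interiors, with coefficient changes $K_1,\ldots,K_s$. Any subset of these flips can be performed. Comparing a subset with its complement gives $\|\sum_r\pm K_r\|_1\le\Delta_2$ for all choices of signs. For real numbers $a_r$, Khintchine's inequality with the constant of~\cite{szarek} says that the average of $|\sum_r\pm a_r|$ over all signs is at least $(\frac12\sum_ra_r^2)^{1/2}$. This is at least $(2s)^{-1/2}\sum_r|a_r|$. Applying it at each state and integrating gives
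\begin{equation}\label{eq:round}
\sum_{r=1}^s\|K_r\|_1\le\sqrt{2s}\,\Delta_2 .
\end{equation}

\emph{A cheap path.} Suppose that two triangulations agree outside a subpolygon with $N\ge4$ vertices. Together they have $2(N-3)$ diagonals inside it, counted with multiplicity. More than $N/2$ of its vertices therefore meet at most seven of these diagonals. Each such vertex has at most nine neighbors in the union of the two triangulations of the subpolygon. Greedy selection gives a set $I$ of pairwise nonadjacent such vertices with $N/20\le|I|\le N/2$.

Work in one of the two triangulations of the subpolygon. In each round, flip one diagonal at every vertex of $I$ that still meets a diagonal. No triangle contains two vertices of $I$, so the quadrilaterals have disjoint interiors. Each new diagonal joins two neighbors of a vertex of $I$, and so does not meet $I$. After at most seven rounds, no diagonal meets $I$. Do the same in the other triangulation. By~\eqref{eq:round}, the total cost is at most $14\sqrt N\,\Delta_2$.

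Every vertex of $I$ is now the tip of an ear common to both triangulations. Removing these ears leaves at most $19N/20$ vertices. Starting from $N=n+1$, repeat until at most three vertices remain. The two triangulations then coincide. Joining the two flip sequences gives a path of cost at most
\[
\frac{14\sqrt{n+1}}{1-\sqrt{19/20}}\,\Delta_2\le560\sqrt{n+1}\,\Delta_2 .
\]

\emph{The two families.} Let $s=\lfloor n/2\rfloor$, and mark the merges $m_r=(2r-2,2r-1,2r)$ for $r=1,\ldots,s$. Two marked triples cover at least five vertices, so each $\partial\rho$ contains at most one of them.

For the first family, choose $\xi$ by Lemma~\ref{lem:moment} with cubic form $\sum_r(4/\lambda_{m_r})P_{m_r}$. Let $e$ be a vector of independent uniform signs, independent of $\xi$, and put $u=e+\xi$. The covariance is $2I$, so the family is admissible. The variables $X_{m_r}=u_{2r}-u_{2r-1}$ are orthogonal and have variance four. Formula~\eqref{eq:sum} gives $W_{m_r}=X_{m_r}p$, and $W_m=0$ at unmarked merges. Every difference $B_T-B_{T'}$ is a combination of the $W_{m_r}$ with coefficients in $\{0,\pm1\}$. The Cauchy--Schwarz inequality gives $\Delta_2\le2\sqrt s$. By Jensen's inequality conditionally on $e$,
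\[
b_r:=\|W_{m_r}\|_1\ge\E|e_{2r}-e_{2r-1}|=1 .
\]
The rotation $(0,1,2,3)$ shows that $\Delta_2\ge b_1>0$.

For the second family, apply Proposition~\ref{prop:scalar} with $y_{m_r}=b_r$, with $y_m=0$ at unmarked merges, and with $\delta=1$. In both families, $\|K_\rho\|_1=b_r$ if $\partial\rho$ contains $m_r$, and $K_\rho=0$ if it contains no marked merge. Some tree contains all the marked merges. The tree that first joins leaves $2$ and $3$, and then adds $1,4,5,\ldots,n$ one at a time, contains none. By~\eqref{eq:norm}, $\Delta_2'\ge\sum_rb_r\ge s\ge\frac12\sqrt s\,\Delta_2$.
\end{proof}

\section{Exact Certificates}\label{sec:exact}

Interpolation also gives statements with no remainder term. In this section, the inputs $p_1,\ldots,p_n$ are strictly positive densities on a finite set of any size, and $F_T$ is the exact output of the tree $T$.

The output is well defined. Indeed, $f$ is positive away from $1$. For $q_A\ne q_B$, the function $t\mapsto D_f(q_A\|(1-t)q_A+tq_B)$ is continuous and convex, vanishes at zero, and is positive on $(0,1]$. It is therefore strictly increasing. The other side of~\eqref{eq:balance} strictly decreases to zero, so there is a unique solution, and it has $0<t<1$. Equal densities fuse to themselves.

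For a positive probability vector $\pi$, let
\[
q^\pi_{ik}=\frac{\sum_{i<r\le k}\pi_rp_r}{\sum_{i<r\le k}\pi_r}.
\]
Call the merge $(i,j,k)$ \emph{$\pi$-consistent} if fusing $q^\pi_{ij}$ and $q^\pi_{jk}$, with masses $x_j-x_i$ and $x_k-x_j$, gives $q^\pi_{ik}$.

\begin{lemma}\label{lem:consistent}
If the inputs are linearly independent, then $F_T=\sum_r\pi_rp_r$ if and only if every merge of $T$ is $\pi$-consistent.
\end{lemma}

\begin{proof}
Sufficiency follows by induction from the leaves. Conversely, every node carries a mixture of its own leaves with positive coefficients, and later merges multiply these coefficients by a common factor. By linear independence, the coefficients at the root are $\pi$. Thus the node with block $(i,k]$ carries $q^\pi_{ik}$.
\end{proof}

For the next proposition, let $\mathcal B\subseteq\M$ be any set of merges, and let $\varepsilon_0>0$.

\begin{proposition}\label{prop:exact}
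There are a positive density $p$ and linearly independent positive densities $p_1,\ldots,p_n$ on a finite set, with $|p_r/p-1|\le\varepsilon_0$, such that for all $T\in\BT_n$,
\[
F_T=\sum_rg_rp_r\quad\Longleftrightarrow\quad T\cap\mathcal B=\varnothing .
\]
\end{proposition}

\begin{proof}
Let $M=|\M|$. For each merge $m$, let $\xi^m$ be given by Lemma~\ref{lem:moment} for the form $P_m$. Take the disjoint union of two copies of each of their state spaces, and let $u$ equal $\xi^m$ on one copy and $-\xi^m$ on the other. For $z\in(-1,1)^\M$, give these copies total probabilities $(1+z_m)/(2M)$ and $(1-z_m)/(2M)$. This defines $p$. The values of $u$ do not depend on $z$, and
\[
\E u=0,\qquad\E uu^{\mathsf T}=I,\qquad\E X_m^3=z_m/M .
\]
For small $\varepsilon>0$, the functions $p_r=p(1+\varepsilon u_r)$ are positive densities satisfying the ratio bound. They are linearly independent because $1,u_1,\ldots,u_n$ are orthonormal.

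Fix $m=(i,j,k)$, and write $\theta=\theta_m$ and $v=q^g_{ik}/p=1+O(\varepsilon)$. Then $q^g_{ij}/p=v-\varepsilon\theta X_m$ and $q^g_{jk}/p=v+\varepsilon(1-\theta)X_m$. Hence $m$ is $g$-consistent exactly when the residual
\[
R_m(z)=\E\Bigl[v\Bigl\{(1-\theta)^2f\Bigl(1-\frac{\varepsilon\theta X_m}{v}\Bigr)-\theta^2f\Bigl(1+\frac{\varepsilon(1-\theta)X_m}{v}\Bigr)\Bigr\}\Bigr]
\]
vanishes. The integrand does not depend on $z$, so $R_m$ is affine in $z$. In the Taylor expansion of $f$ at $1$, the two quadratic terms cancel exactly. At each of the finitely many states, the integrand is therefore
\[
-\tfrac16f'''(1)\,\theta^2(1-\theta)^2\,\varepsilon^3\,\bigl(X_m^3+o(1)\bigr).
\]
It follows that the affine map
\[
z\longmapsto\left(\frac{-6M\,R_m(z)}{f'''(1)\,\theta_m^2(1-\theta_m)^2\,\varepsilon^3}\right)_{m\in\M}
\]
has the form $A_\varepsilon z+b_\varepsilon$, with $A_\varepsilon\to I$ and $b_\varepsilon\to0$ as $\varepsilon\to0$. For small $\varepsilon$, the point $z=A_\varepsilon^{-1}(\frac12\mathbf 1_{\mathcal B}-b_\varepsilon)$ exists and lies in $(-1,1)^\M$. At this point, $R_m(z)=0$ exactly when $m\notin\mathcal B$. Lemma~\ref{lem:consistent} completes the proof.
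\end{proof}

Thus tree dependence can be confined to any one chosen merge, while all trees avoiding it agree exactly.

\begin{definition}
A nonempty set $\U\subseteq\BT_n$ is a \emph{certificate} for a class of inputs if, for every input list in the class, equality of the outputs $F_T$ over $T\in\U$ implies their equality over all of $\BT_n$.
\end{definition}

\begin{theorem}\label{thm:certificate}
A nonempty set $\U$ is a certificate for linearly independent inputs if and only if every merge occurs in some tree of $\U$. The smallest such certificate has size
\begin{equation}\label{eq:count}
\frac{n(n+1)(n+2)}{24}\quad(n\text{ even}),
\qquad
\frac{(n-1)(n+1)(n+3)}{24}\quad(n\text{ odd}).
\end{equation}
Both statements remain true if, for a fixed $\varepsilon_0>0$, the inputs must satisfy $|p_r/p-1|\le\varepsilon_0$ for some positive density $p$. Without the independence assumption, the smallest size lies between~\eqref{eq:count} and $\binom n3+1$.
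\end{theorem}

\begin{proof}
If $\U$ omits a merge $m$, apply Proposition~\ref{prop:exact} with $\mathcal B=\{m\}$. All trees in $\U$ agree, and any tree containing $m$ gives a different output. Conversely, suppose that $\U$ uses every merge and that its trees share the output $\sum_r\pi_rp_r$. By Lemma~\ref{lem:consistent}, every merge is $\pi$-consistent, so every tree has this output. The smallest size is therefore the least number of triangulations of an $(n+1)$-gon that together contain all its triangles. Appendix~B shows that this number is~\eqref{eq:count}.

It remains to give a certificate for arbitrary inputs. We first note that fusion is cancellative: the masses, the output $q$, and one input $q_B$ determine the other input $q_A$. If $q=q_B$, then $q_A=q_B$. Otherwise $q_A=q+t(q-q_B)$ for some $t>0$. The divergence $D_f(q+t(q-q_B)\|q)$ is convex in $t$ and vanishes only at zero. It is strictly increasing, so~\eqref{eq:balance} determines $t$.

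Let $L_{ik}$ be the left comb on $(i,k]$. Form the tree $T_{ijk}$ by joining $L_{ij}$ to $L_{jk}$, attaching $L_{0i}$ on the left if $i>0$, and then appending the leaves $k+1,\ldots,n$ one at a time. The tree $T_{i,k-1,k}$ equals $L_{0n}$ if $i=0$, and equals $T_{0ik}$ otherwise. There are $\binom n3$ merges with $j<k-1$, so we have at most $\binom n3+1$ distinct trees.

Suppose that their outputs agree. For fixed $i$ and $k$, the trees $T_{ijk}$ coincide outside the block $(i,k]$. By cancellation, fusing the outputs of $L_{ij}$ and $L_{jk}$ gives the same density for every $j$. Taking $j=k-1$ shows that it is the output of $L_{ik}$. By induction on $k-i$, every tree on $(i,k]$ has this output.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When $f'''(1)\ne0$ and order $n^2$ states are available, the shifts of divergence balancing at different merges can be chosen independently. This fixes the limits of rotation-based analysis in $L^1$. The path bound can be replaced by the filling cost, and by nothing smaller. The worst ratio of the diameter to the largest root rotation coefficient is $2n-8$ for $n\ge12$. Rotation norms determine the diameter up to a factor of order $\sqrt n$, and no better. The same interpolation shows that a fixed test set for exact tree independence needs order $n^3$ trees.

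Three questions are not settled here. For $n\ge12$, the best constant in $\Delta_2\le C\max_\rho\|\Curv_\rho\|_1$ lies between $n-3$ and $2n-8$ for all weights, but we have not found its value. We have not determined the optimal constants when the number of states is fixed. Finally, the interpolation argument depends on the fixed leaf order. If leaves may be permuted, there are exponentially many merges, and for large $n$ their shifts must satisfy relations.

\appendix

\section{Proofs for Section~\ref{sec:fill}}

We prove Lemma~\ref{lem:dew}. The sphere and the triangle weights below are those of Doyle, Ellison, and Wang~\cite{dew}. We check the weights by hand and then cut the sphere into two polygon triangulations.

Let $v=n+1\ge13$. Their triangulated sphere has vertices $0,\ldots,v-1$ and oriented faces
\begin{gather*}
(0,5,4),\quad(0,4,3),\quad(0,3,2),\quad(0,2,1),\\
(k,k+1,k+6),\quad(k,k+6,k+5)\qquad(0\le k\le v-7),\\
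(k,k+1,v-1)\qquad(v-6\le k\le v-3).
\end{gather*}
For positive integers $\alpha,\beta$, let
\[
\psi(\alpha,\beta)=
\begin{cases}
1,&\alpha=1\text{ or }(\alpha,\beta)=(2,1),\\
-1,&3\le\alpha\le5\text{ and }\alpha+\beta\ge6,\\
0,&\text{otherwise.}
\end{cases}
\]
Set $\omega(a,b,c)=\psi(b-a,c-b)$ for $a<b<c$, and extend $\omega$ to an alternating function of three vertices. The three rows of faces contribute $-2$, $2(v-6)$, and $4$. Their total weight is $2v-10=2n-8$.

Consider four vertices with successive gaps $\alpha,\beta,\gamma$. The value of $\omega$ on the boundary of their tetrahedron is $U-V$, where
\[
U=\psi(\beta,\gamma)-\psi(\alpha+\beta,\gamma)
\quad\text{and}\quad
V=\psi(\alpha,\beta)-\psi(\alpha,\beta+\gamma)\in\{0,1\}.
\]
If $\beta\ge3$, then $V=0$ and both values of $\psi$ in $U$ belong to $\{0,-1\}$. If $\beta\le2$, then $U\in\{0,1,2\}$. The value $U=2$ requires $\alpha+\beta+\gamma\ge6$ and $(\alpha,\beta)\in\{(2,1),(3,1),(4,1),(3,2)\}$, and then $V=1$. Thus $|U-V|\le1$ in every case.

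Every cycle of length three in this sphere bounds a face. Edges avoiding $0$ and $v-1$ have gaps $1$, $5$, or $6$. A three-cycle avoiding these two vertices therefore has successive gaps $(1,5)$ or $(5,1)$, and is a face. The neighbors of $0$ are $1,\ldots,6$. The only edges among them are the consecutive pairs and $\{1,6\}$, and each forms a face with $0$. The reflection $a\mapsto v-1-a$ handles the vertex $v-1$.

Whitney's theorem~\cite{whitney} states that a triangulated sphere in which every three-cycle bounds a face has a Hamiltonian cycle. Relabel the vertices $0,\ldots,n$ along such a cycle. Its two sides are triangulations of the $(n+1)$-gon with opposite orientations. Hence the sum of the oriented faces is $[T']-[T]$ for two trees $T,T'$. Let $y$ be the restriction of $\omega$ to triples that increase in the new labeling. Since $\omega$ is alternating, relabeling preserves the bound on tetrahedra. This proves the lemma.\qed

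\section{Proofs for Section~\ref{sec:exact}}

We show that~\eqref{eq:count} is the least number of triangulations containing all triangles of a convex polygon with $N=n+1$ vertices.

Place the vertices at equal distances on a circle. If $N$ is even, perturb them slightly so that no two are antipodal. Call a triangle \emph{central} if it contains the center. Each triangulation has exactly one central triangle, so the number of central triangles is a lower bound.

This many triangulations suffice. A noncentral triangle has a unique side $ab$ whose shorter arc contains the third vertex. Suppose that the interior of this arc contains $s$ vertices. The interior of the antipodal arc contains at least $s$ vertices: it contains $s+1$ when $N$ is odd, and it contains the $s$ opposite vertices when $N$ is even. Each of them forms a central triangle with $ab$. Assign the $s$ noncentral triangles over $ab$ to distinct central triangles with side $ab$, and do this for every chord. Each central triangle receives at most one triangle across each of its sides. These triangles have disjoint interiors and extend to a triangulation. The resulting triangulations contain every triangle.

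It remains to count. Let $D_a$ be the number of vertices in the open semicircle that follows vertex $a$ clockwise. Counting noncentral triangles by their first vertex shows that there are $\binom N3-\sum_a\binom{D_a}2$ central triangles. For odd $N$, every $D_a$ equals $(N-1)/2$, and the count is $N(N^2-1)/24$. For even $N$, each pair of opposite vertices has the values $N/2$ and $N/2-1$, and the count is $N(N^2-4)/24$. Substituting $N=n+1$ gives~\eqref{eq:count}.\qed

\end{document}
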